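# One Prior Suffices for Bayesian Adaptation at Polynomial Rates in Compact Models

Claude

*Autonomous unpublished manuscript*

**Summary:** We consider a random sample from a compact, dominated model, with loss given by a continuous pseudo-metric. Suppose that some estimators attain a rate $\varepsilon_n(\theta)$ in some positive moment. The rate may depend on the parameter $\theta$ in any way, provided that it decreases regularly between two fixed powers of $n$ and $\varepsilon_1$ is bounded away from zero. We prove that there is one prior, independent of the sample size, whose posterior contracts at the rate $\varepsilon_n(\theta)$ uniformly in $\theta$, with no logarithmic loss. No prior mass, entropy or likelihood ratio condition is needed. The proof is not constructive. We apply the result to density estimation in the Hellinger and supremum distances and to a quadratic functional. Examples show that the prior cannot in general be a model average, and that neither compactness nor the moment condition can be omitted.

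## 1 Introduction

Let $X_1,X_2,\ldots$ be independent observations from a density $p_\theta$, where $\theta$ ranges over a set $\Theta$ with a distance $d$. Suppose that $\Theta$ is a union of models $\Theta_\alpha$, each with a rate $\varepsilon_{n,\alpha}$. An estimator is adaptive if it attains $\varepsilon_{n,\alpha}$ on $\Theta_\alpha$ for all $\alpha$ at once. Such estimators are known for many scales of models and many distances. We ask whether a Bayesian who fixes one prior before sampling begins can always do as well.

With $L_n(\vartheta)=\prod_{i=1}^n p_\vartheta(X_i)$, a prior $\Pi$ gives the posterior

$$\Pi(B\mid X_1,\ldots,X_n)=\frac{\int_B L_n\,d\Pi}{\int L_n\,d\Pi}. \tag{1.1}$$

We say that it *contracts at rate $\varepsilon_{n,\alpha}$ on $\Theta_\alpha$* if, for every $M_n\to\infty$,

$$\sup_{\theta\in\Theta_\alpha}E_\theta\,\Pi\big(\vartheta: d(\vartheta,\theta)>M_n\varepsilon_{n,\alpha}\mid X_1,\ldots,X_n\big)\to0. \tag{1.2}$$

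Lember and van der Vaart (2007), building on Ghosal et al. (2000), obtained adaptation in great generality by mixing priors on the models with weights proportional to $\exp(-Cn\varepsilon_{n,\alpha}^2)$. Their prior changes with $n$. Their distance is the Hellinger, $L_1$- or $L_2$-distance. Their component priors must charge Kullback–Leibler neighbourhoods, which they arrange by bracketing or by bounding log densities.

We show that adaptation requires none of these three features. For a compact model, a continuous distance and regular polynomial rates, *if estimators adapt in some positive moment, then the posterior of a single prior adapts*. Theorem 2.1 is a finite-sample inequality to this effect, with a constant that does not depend on the model.

Model averaging was developed further by Ghosal et al. (2008) and Han (2017), for distances tied to the likelihood. Gao and Zhou (2016) found fixed priors that adapt exactly to smoothness in such distances. Baraud and Birgé (2020) avoid Kullback–Leibler conditions by modifying Bayes' rule. For other distances, standard adaptive priors can lose a power of $n$ (Arbel et al., 2013). Positive results there mostly concern particular priors (e.g. Castillo and Ročková, 2021; Naulet, 2022; Agapiou and Castillo, 2024), and Maleki et al. (2026) list a general theory as an open problem.

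The closest work is Hoffmann et al. (2015). These authors ask whether, for a given experiment and loss, there is a generic prior that attains the minimax rate adaptively. They give sufficient conditions for sieve priors that depend on $n$. Under the assumptions above, our theorem settles the existence part of their question, with a prior free of $n$.

The proof uses two known ideas. First, a good estimator makes the posterior good on average over the prior. This goes back to Doob (1949) and was used for rates by Ritov et al. (2014). Second, a fixed point theorem can turn an average guarantee into a guarantee at every parameter. Müller and Norets (2016) and Duanmu et al. (2020) did this for the coverage of credible sets at one sample size. The new step is Proposition 5.1, which shows that every finitely supported prior has a support point at which its posterior is good *at all sample sizes simultaneously*, at the rate belonging to that point.

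In some respects we obtain less than Lember and van der Vaart. Our prior is not explicit, we need compactness, and (1.2) has $M_n\to\infty$ where they have a large constant. The prior depends on the model, the distance and the rates.

Section 2 states the main results, and Section 3 applies them to density estimation. Section 4 treats finite-dimensional models and shows what cannot be achieved. Section 5 proves the main theorem.

### 1.1 Notation

The following assumptions hold throughout.

- $\Theta$ is a compact metric space, and priors are Borel probability measures on $\Theta$.
- The $p_\theta$ are probability densities relative to a $\sigma$-finite measure $\mu$, and $\theta\mapsto p_\theta$ is continuous into $L_1(\mu)$. We fix jointly measurable versions. The densities may vanish or be unbounded.
- $d$ is a continuous pseudo-metric on $\Theta$.

Thus $d(\theta,\theta')$ may be the distance between $\psi(\theta)$ and $\psi(\theta')$, for a continuous functional $\psi$. Estimators are measurable and take values in $\Theta$. An estimator of $\psi(\theta)$ can be brought into this form by selecting a nearest point, which at most doubles its error.

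We write $P_\theta$ and $E_\theta$ for the law and expectation of the whole sequence of observations. The Hellinger distance is denoted by $h$, and covering numbers by $N(\varepsilon,\mathcal P,h)$.

## 2 Main results

For $0<a\le b$, call a positive sequence $\varepsilon_n$ *$(a,b)$-regular* if $n^a\varepsilon_n$ is nonincreasing and $n^b\varepsilon_n$ is nondecreasing.

**Theorem 2.1** *Let $s,q>0$ and $0<a\le b$ satisfy*

$$\frac1q>\frac1s+2(b-a). \tag{2.1}$$

*Let $\varepsilon_n(\theta)$ be $(a,b)$-regular for every $\theta$, with $\inf_\theta\varepsilon_1(\theta)>0$. Under the assumptions of Section 1.1, suppose that there are estimators $\hat\theta_n=\hat\theta_n(X_1,\ldots,X_n)$ with*

$$E_\theta\, d(\hat\theta_n,\theta)^s\le\varepsilon_n(\theta)^s,\qquad n\ge1,\ \theta\in\Theta. \tag{2.2}$$

*Then there is a prior $\Pi$ such that, for every $n\ge1$ and $\theta\in\Theta$, the denominator of (1.1) is positive $P_\theta$-almost surely and*

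$$E_\theta\int d(\vartheta,\theta)^q\,d\Pi(\vartheta\mid X_1,\ldots,X_n)\le C\,\varepsilon_n(\theta)^q. \tag{2.3}$$

*The constant $C$ depends only on $s,q,a,b$.*

The proof is given in Section 5.

Condition (2.1) holds for every sufficiently small $q$. By Markov's inequality, the expected posterior mass outside the ball of radius $M\varepsilon_n(\theta)$ is then at most $CM^{-q}$. If $b=1/2$ and $s>1/(2a)$, we may take $q=1$. In that case, for a distance given by a norm, the posterior mean has risk at most $C\varepsilon_n(\theta)$.

No continuity of $\theta\mapsto\varepsilon_n(\theta)$ is assumed, so the theorem applies to arbitrary lists of models.

**Corollary 2.2** *Let $\Theta=\bigcup_{\alpha\in A}\Theta_\alpha$ for an arbitrary set $A$. Let each $\varepsilon_{n,\alpha}$ be of the same order as an $(a,b)$-regular sequence, with $a,b$ independent of $\alpha$. Suppose that one sequence of estimators satisfies $\sup_{\theta\in\Theta_\alpha}E_\theta d(\hat\theta_n,\theta)^s=O(\varepsilon_{n,\alpha}^s)$ for every $\alpha$. Then, for $q$ as in (2.1), there is a prior $\Pi$ such that*

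$$\sup_{\theta\in\Theta_\alpha}E_\theta\int d(\vartheta,\theta)^q\,d\Pi(\vartheta\mid X_1,\ldots,X_n)=O(\varepsilon_{n,\alpha}^q)\quad\text{for every }\alpha. \tag{2.4}$$

*In particular, (1.2) holds for every $\alpha$.*

**Proof:** Replace each $\varepsilon_{n,\alpha}$ by a regular sequence of the same order. Take it so large that $\varepsilon_{1,\alpha}\ge1$ and the risk bound holds with constant one for all $n$. Then $\varepsilon_n(\theta)=\inf\{\varepsilon_{n,\alpha}:\theta\in\Theta_\alpha\}$ is $(a,b)$-regular, and Theorem 2.1 applies. □

The theorem has a converse. Say that estimators, or posteriors, *attain* $\varepsilon_n(\theta)$ if the left side of (2.2), or of (2.3), is bounded by a constant times the corresponding power of $\varepsilon_n(\theta)$, for some positive exponent and all $n$ and $\theta$.

**Corollary 2.3** *Let $\varepsilon_n(\theta)$ be $(a,b)$-regular for every $\theta$, with $\inf_\theta\varepsilon_1(\theta)>0$. The following are equivalent.*

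1. *The rate is attained by a sequence of estimators.*
2. *It is attained by the posteriors of a sequence of priors $\Pi_n$.*
3. *It is attained by the posteriors of a single prior.*

**Proof:** By Theorem 2.1 it remains to derive the first statement from the second. We may assume that the exponent $q$ is at most 1, so that $d^q$ is a pseudo-metric. Let $\hat\theta_n$ be a measurable minimizer over $t\in\Theta$ of the posterior mean of $d(\vartheta,t)^q$. By the triangle inequality, $d(\hat\theta_n,\theta)^q$ is at most twice the posterior mean of $d(\vartheta,\theta)^q$. □

**Remark 2.4** Every positive sequence $R_n=O(n^{-a})$ has the $(a,b)$-regular majorant

$$\sup_{m\ge1}\ \min\{(m/n)^a,(m/n)^b\}\,R_m .$$

For $R_n=n^{-\beta}(\log en)^\kappa$ with $a<\beta<b$, this is of the same order as $R_n$. Corollary 2.2 therefore covers all such rates with $\beta$ in a compact subset of $(0,\infty)$.

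**Remark 2.5** The proof works along the sample sizes $n_k=2^k$. It is unchanged if $n_k=2^{2^k-1}$. Hence the theorem also holds with $1+\log_2n$ in place of $n$ in the factors $n^a$ and $n^b$ that define regularity. This covers scales of logarithmic rates.

## 3 Density estimation

### 3.1 Hellinger distance

For the Hellinger distance, entropy bounds on the separate models are enough. We use the following consequence of the exponential deviation bound for the T-estimators of Birgé (2006). Given countably many finite sets $S_m$ of densities and numbers $c_m\ge1$ with $\sum_me^{-c_m}\le1$, there is an estimator $\hat p_n\in\bigcup_mS_m$ such that, for every density $p$ and every $s>0$,

$$\big(E_ph(\hat p_n,p)^s\big)^{1/s}\le C_s\inf_m\Big(h(p,S_m)+\sqrt{(\log\#S_m+c_m)/n}\Big). \tag{3.1}$$

**Theorem 3.1** *Let $\mathcal P=\bigcup_{\alpha\in A}\mathcal P_\alpha$ be a Hellinger compact set of densities. Suppose that $A$ splits into countably many parts, in each of which the models are totally ordered by inclusion. Let the rates $\varepsilon_{n,\alpha}\ge n^{-1/2}$ be regular as in Corollary 2.2 and satisfy, for constants $B_\alpha\ge1$,*

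$$\log N(\varepsilon_{n,\alpha},\mathcal P_\alpha,h)\le B_\alpha n\varepsilon_{n,\alpha}^2 .$$

*Then for every $q>0$ with $2(b-a)q<1$ there is a prior on $\mathcal P$ that satisfies (2.4) with $d=h$.*

**Proof:** Fix $n$. For $i\ge1$ and $k\ge0$, let $\mathcal U_{i,k}$ be the union of those models in the $i$th part for which $\log N(2^k/\sqrt n,\mathcal P_\alpha,h)\le4^k$. Every finite subset of $\mathcal U_{i,k}$ lies in one such model. Hence a maximal subset $S_{i,k}$ with mutual distances exceeding $2^{k+1}/\sqrt n$ satisfies $\log\#S_{i,k}\le4^k$.

Apply (3.1) to the nonempty sets $S_{i,k}$, with $c_{i,k}=i+k+1$. For $p\in\mathcal P_\alpha$, use the least $k$ with $4^k\ge B_\alpha n\varepsilon_{n,\alpha}^2$. The right side of (3.1) is then $O(\varepsilon_{n,\alpha})$. Now apply Corollary 2.2 with $s$ large. □

**Example 3.2** Let $C^\alpha_M$ be the Hölder ball of order $\alpha$ and radius $M$ on $[0,1]$. Let $\mathcal P$ be the set of densities in $C^{\alp_0}_{M_0}$, for some $\alpha_0>0$ and $M_0\in\mathbb N$. Following Lember and van der Vaart (2007), consider the models $\{p\in\mathcal P:p^{1/t}\in C^\alpha_M\}$, here for real $\alpha\ge\alpha_0$, rational $t\in[1,2]$ and $M\in\mathbb N$. These are nested in $\alpha$.

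For nonnegative $f$ and $g$ we have $h^2(f^t,g^t)\le\|f-g\|_\infty^t$. By Kolmogorov and Tihomirov (1961), the entropy is therefore $O(\varepsilon^{-2/(\alpha t)})$. Theorem 3.1, with $b=1/2$ and $q=1$, gives one prior whose posterior has expected Hellinger error $O(n^{-\alpha t/(2\alpha t+2)})$ on every one of these models.

### 3.2 Other distances

Fix $0<\alpha_0<\alpha_1$. Let $\Theta$ consist of the densities on $\mathbb R$ that vanish outside $[0,1]$ and lie in a fixed closed ball of $C^{\alpha_0}(\mathbb R)$. This set is compact for the supremum norm. For $\alpha\in[\alpha_0,\alpha_1]$ and $M>0$, let $\Theta_{\alpha,M}$ be its intersection with the ball of radius $M$ in $C^\alpha(\mathbb R)$.

**Example 3.3** (Supremum norm.) The wavelet thresholding estimator studied by Giné and Nickl (2009) has expected uniform error $O\big((\log n/n)^{\alpha/(2\alpha+1)}\big)$ on each $\Theta_{\alpha,M}$. By Corollary 2.2, the posterior of one prior contracts at these rates. For comparison, the density priors of Hoffmann et al. (2015) depend on $n$, and require $\alpha>1/2$ and densities bounded away from zero. The rates of Naulet (2022) carry an extra logarithm when $\alpha\le1/2$.

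**Example 3.4** (A quadratic functional.) Take $\alpha_1\le1$ and $d(p,p')=|\int p^2-\int p'^2|$. Laurent (2005) gives an estimator whose root mean square error on $\Theta_{\alpha,M}$ is $O(n^{-1/2})$ if $\alpha>1/4$, and $O\big((\sqrt{\log n}/n)^{4\alpha/(4\alpha+1)}\big)$ otherwise. Hence there is a prior under which the marginal posterior of $\int p^2$ contracts at all these rates.

## 4 Finite-dimensional models

Smooth priors on nested finite-dimensional models, mixed with fixed weights, usually lose a logarithmic factor. Theorem 2.1 removes this factor, but the resulting prior cannot be a mixture over the models.

Let $\Theta=\{\theta\in\ell_2:|\theta_i|\le1/i\text{ for all }i\}$, with the $\ell_2$-distance. Let each observation be $\theta$ plus a sequence of independent standard normal variables. The assumptions of Section 1.1 hold, with $\mu$ the law of one observation under $\theta=0$. For $J\ge1$, set $\Theta_J=\{\theta\in\Theta:\theta_i=0\text{ for }i>J\}$.

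**Theorem 4.1** *(i) There are a prior on $\Theta$ and a constant $C$ such that, for all $J$, $n$, $M>0$ and $\theta\in\Theta_J$,*

$$E_\theta\,\Pi\big(\|\vartheta-\theta\|>M\sqrt{J/n}\mid X_1,\ldots,X_n\big)\le CM^{-1/2}.$$

*(ii) If a prior gives positive mass to $\Theta_J$, then its posterior does not contract at rate $n^{-1/2}$ on $\Theta_{J+1}$.*

**Proof:** (i) The penalized projection estimator of Birgé and Massart (2001) has mean square error at most a constant times $\inf_{J\ge1}(\sum_{i>J}\theta_i^2+J/n)$. Clipping its coordinates to $[-1/i,1/i]$ preserves this bound. So (2.2) holds with $s=2$ and $\varepsilon_n(\theta)$ a multiple of $\min\{\sqrt{J(\theta)/n},n^{-1/4}\}$, where $J(\theta)=\inf\{J:\theta\in\Theta_J\}$. Apply Theorem 2.1 with $a=1/4$ and $b=q=1/2$.

(ii) By Doob's theorem, there is a $\theta\in\Theta_J$ under which the posterior mass of $\Theta_J$ tends to one. Add $t/\sqrt n$ to coordinate $J+1$ of $\theta$. By contiguity, the posterior mass of $\Theta_J$ still tends to one. This holds for every fixed $t$, and hence along some sequence $t_n\to\infty$. □

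Part (ii) is the familiar conflict between consistent model selection and uniform rates; see Yang (2005). It shows that the prior in (i) gives mass zero to every $\Theta_J$. It also shows that Theorem 2.1 fails for the $\sigma$-compact model $\bigcup_J\Theta_J$, since every prior on that set charges some $\Theta_J$.

Next we show that (2.2) cannot be weakened to boundedness in probability. In that weaker sense, weights that depend on $n$ can achieve more than any fixed prior. Van der Pas and Grünwald (2018) find a related iterated logarithm for model selection criteria.

**Theorem 4.2** *Let the observations be $N(\theta,1)$ with $\theta\in[-1,1]$, and let $\ell_n\to\infty$ with $\ell_n=o(\log\log n)$. Consider the rate $1/n$ on $\{0\}$ and the rate $\sqrt{\ell_n/n}$ on $[-1,1]$. There are estimators that attain both rates in probability, uniformly on these sets, and priors $\Pi_n$ whose posteriors contract at both rates. No single prior has this property.*

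**Proof:** For the estimators, take $\bar X_n1\{|\bar X_n|>\sqrt{\ell_n/n}\}$, clipped to $[-1,1]$.

For $\Pi_n$, normalize the sum of an atom of size $\ell_n$ at 0 and $\sqrt n$ times Lebesgue measure on $[-1,1]$. The continuous part of the posterior is within $O_P(n^{-1/2})$ of $\theta$. The posterior odds of the atom are of the order $\ell_n\exp(-n\bar X_n^2/2)$ in probability. They tend to infinity if $\theta=0$, and to zero uniformly in $|\theta|\ge\sqrt{\ell_n/n}$. This gives both rates.

Now let the posterior of a fixed $\Pi$ contract at rate $1/n$ at zero, and put $G(u)=\Pi([-u,u])$. When $|\bar X_m|\le m^{-1/2}$, the likelihood of $m$ observations varies by a factor at most $e^2$ over $|\vartheta|\le m^{-1/2}$. Hence $0<G(m^{-1/2})\le2G(m^{-3/4})$ for large $m$. The interval $[m^{-3/4},m^{-1/2}]$ contains of the order $\log m$ disjoint intervals $(u,5u]$. Consequently, along some sequence $u\to0$,

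$$G(5u)-G(u)\le \frac{C\,G(u)}{\log(1/u)}.$$

Take $\theta=3u$ and $n=\lceil u^{-2}\log\log(1/u)/20\rceil$. With probability tending to one, $|\bar X_n-3u|\le u$. On that event, comparison with $[-u,u]$ bounds the posterior mass of $[2u,4u]$ by

$$\frac{Ce^{25nu^2/2}}{\log(1/u)}=O\big((\log(1/u))^{-3/8}\big).$$

Since $u\sim\sqrt{\log\log n/(20n)}$, the posterior does not contract at rate $\sqrt{\ell_n/n}$ on $[-1,1]$. □

For $\ell_n=\log\log\log(n+100)$, both rates are $(1/4,1)$-regular. The only hypothesis of Corollary 2.2 that fails is then the moment bound.

## 5 Auxiliary lemmas and proofs

We use two classical results.

- **The lemma of Knaster et al. (1929).** Let $\mathcal F_1,\ldots,\mathcal F_m$ be closed sets of probability vectors in $\mathbb R^m$. If every probability vector $\pi$ lies in $\mathcal F_i$ for some $i$ with $\pi_i>0$, then $\bigcap_i\mathcal F_i\ne\emptyset$.
- **The Dvoretzky–Kiefer–Wolfowitz inequality** (Massart, 1990). The empirical distribution function $\hat F$ of $m$ independent observations from $F$ satisfies $P(\|\hat F-F\|_\infty>t)\le2e^{-2mt^2}$.

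### 5.1 Reduction to finitely supported priors

Rescale $d$ and the rates by the same factor, so that $d\le1$. Replace $\mu$ by an equivalent probability measure, which does not change any posterior. Choose $\eta\in(0,a/2)$ with $1/s+2(b-a)+9\eta<1/q$, and define

$$\frac1r=\frac1s+b-a+4\eta,\qquad \tau=\frac1r+b+5\eta,\qquad \gamma=2^{(a-\eta)r},\qquad \Gamma=2^{(b+2\eta)r}.$$

Then

$$q<r,\qquad \eta r<1,\qquad(\tau-a)q<1,\qquad1<\gamma<\Gamma\le2\gamma. \tag{5.1}$$

Constants implied by $\lesssim$ depend only on $s,q,a,b$.

For $k\ge0$, put $n_k=2^k$, $T_k=\hat\theta_{n_k}$ and $e_k(\theta)=\varepsilon_{n_k}(\theta)$. Let $e_*=\inf_\theta e_0(\theta)>0$. Regularity gives

$$2^{-b}e_k(\theta)\le e_{k+1}(\theta)\le2^{-a}e_k(\theta). \tag{5.2}$$

Given a prior $\pi$, set $\Lambda_0=0$. For $j\ge1$, set $\delta_j=e_*^r(2\Gamma)^{-j}$ and

$$\Lambda_j=\max_{n_{j-1}\le n\le n_j}\left(\frac{\delta_j+\int d(\vartheta,T_{j-1})^qL_n(\vartheta)\,d\pi(\vartheta)}{\delta_j+\int L_n\,d\pi}\right)^{1/q}. \tag{5.3}$$

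This is a statistic with values in $[0,1]$, based on the first $n_j$ observations. Because $d\le1$, the ratio is at least the posterior mean of $d(\vartheta,T_{j-1})^q$. It equals one where $\int L_n\,d\pi=0$.

**Proposition 5.1** *There is a constant $C_0=C_0(s,q,a,b)$ such that every finitely supported prior $\pi$ has a support point $\theta$ with*

$$E_\theta\Lambda_k^q\le C_0\,e_k(\theta)^q\qquad\text{for all }k\ge1. \tag{5.4}$$

The proposition is proved in Sections 5.2 and 5.3, where a finitely supported $\pi$ is fixed. The only property of Bayes' rule that we need is the following.

**Lemma 5.2** *For $j\ge1$ and every bounded statistic $g\ge0$ based on the first $n_{j-1}$ observations,*

$$\int E_\theta[g\Lambda_j^r]\,d\pi(\theta)\lesssim\int E_\theta\big[g\,d(T_{j-1},\theta)^r\big]\,d\pi(\theta)+\delta_j\|g\|_\infty .$$

**Proof:** Add to $\pi$ an atom of mass $\delta_j$ at a new point $*$. Under $*$ let the observations have law $\mu$, and set $d(*,\cdot)=1$. Normalize the resulting joint law of the parameter $\vartheta$ and the data. For $n\ge n_{j-1}$, the ratio in (5.3), multiplied by $g^{q/r}$, is the conditional expectation of $g^{q/r}d(\vartheta,T_{j-1})^q$ given $X_1,\ldots,X_n$. Apply Doob's maximal inequality with exponent $r/q>1$, and discard the contribution of $*$ on the left side. □

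We shall add these inequalities over $j$, with weights $g$ that grow rapidly until the posterior fails and slowly afterwards. If the posterior failed somewhere for every support point, the failures would dominate the sum and contradict the lemma. The search for one point that is good at every scale resembles the use of the local lemma by Peres and Schlag (2010).

The weights must be statistics, whereas $e_k(\theta)$ cannot in general be estimated. We therefore detect failure by comparing $\Lambda_j$ with later increments of the estimator, in the spirit of Lepskiĭ (1990). Random thresholds make the weights stable enough to be estimated.

### 5.2 Construction of the weights

If $S$ is a statistic based on the first $n_j$ observations, write $S^{(i)}$ for its value on the $i$th consecutive block of $n_j$ observations. The $S^{(i)}$ are independent copies of $S$.

Set $\Delta_0=e_*$ and $\Delta_j=d(T_{j-1},T_j)$ for $j\ge1$. For $l\ge0$, define

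$$\xi_l=\max_{0\le m\le l}\ \max_{1\le i\le2^m}2^{-\tau m}\Lambda_{l-m}^{(i)},\qquad
\zeta_l=\max_{0\le m\le l}\ \max_{1\le i\le2^m}2^{-(b+\eta)m}\,i^{-1/s}\Delta_{l-m}^{(i)} .$$

Both are based on the first $n_l$ observations. Let $F_l$ and $G_l$ be their distribution functions under $P_\theta$, and let $x_l$ and $z_l$ be their smallest medians. We often omit $\theta$ from the notation.

We have $\zeta_0=e_*$ and $\zeta_{l+1}\ge2^{-b-\eta}\zeta_l$, so

$$z_0=e_*,\qquad z_{l+1}\ge2^{-b-\eta}z_l . \tag{5.5}$$

By (2.2) and (5.2), $E_\theta\Delta_{l-m}^s\lesssim2^{bms}e_l^s$. Bounding the maxima by sums gives

$$E_\theta\zeta_l^s\lesssim e_l^s\sum_{m\ge0}(m+1)2^{-\eta ms}\lesssim e_l^s.$$

Hence, for a constant $C_1=C_1(s,q,a,b)$,

$$P_\theta(\zeta_l>C_1e_l)\le1/16,\qquad z_l\le C_1e_l . \tag{5.6}$$

Let $K\ge1$ be a constant, to be chosen at the end. No implied constant below depends on $K$. For $0\le j\le l$, define

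$$f_{j,l}(\theta)=\int F_j\big(K2^{a(l-j)}t\big)\,dG_l(t). \tag{5.7}$$

This is the probability that a copy of $\xi_j$ is at most $K2^{a(l-j)}$ times an independent copy of $\zeta_l$. For such copies, $\xi_j\le x_j$ and $\zeta_l\ge z_l$ hold together with probability at least $1/4$. Therefore

$$f_{j,l}<1/4\quad\Longrightarrow\quad z_l\le K^{-1}2^{-a(l-j)}x_j . \tag{5.8}$$

Let $U_0,U_1,\ldots$ be independent auxiliary variables with distribution function $H(u)=(8u-1)^4$ on $[1/8,1/4]$. Given any real array $f=(f_{j,l})$, say that stage $l$ is *blocked by* $j\le l$ if

$$f_{j,i}<U_i\qquad\text{for all }i=j,\ldots,l .$$

Put $V_0=1$. Let $V_{l+1}=\gamma V_l$ if stage $l$ is blocked by some $j$, and $V_{l+1}=\Gamma V_l$ otherwise. Let $w_k(f)$ be the expectation of $V_k$ over the $U_i$. It depends only on the entries $f_{j,l}$ with $l<k$. Writing $W_k(\theta)=w_k(f(\theta))$, we have

$$W_0=1,\qquad\gamma W_k\le W_{k+1}\le\Gamma W_k . \tag{5.9}$$

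**Lemma 5.3** *For every $k\ge0$ there is a statistic $\hat W_k\in[1,\Gamma^k]$, based on the first $n_k$ observations, such that*

$$E_\theta\big(\hat W_k/W_k(\theta)\big)^t\le c(t)\qquad\text{for all }\theta\in\Theta,\ t\in\mathbb R.$$

*Here $c(t)<\infty$ depends only on $t$.*

**Proof:** We first show that, for any two arrays $f$ and $f'$,

$$|\log w_k(f')-\log w_k(f)|\le32\sum_{l<k}2^{(k-l)/4}\max_{j\le l}|f'_{j,l}-f_{j,l}|. \tag{5.10}$$

It suffices to treat arrays that differ for only one value of $l$, by at most $\epsilon$.

For $u\in\mathbb R$, let $v(u)$ be the expectation of $V_k$ for the array $f$ when $U_l$ is replaced by $u$. The function $v$ is nonincreasing. The value of $U_l$ affects only the factors at stages $l,\ldots,k-1$, and $\Gamma\le2\gamma$. Hence

$$\sup v\le2^{k-l}\inf v\le2^{k-l}w_k(f).$$

Since $f_{j,l}<u-\epsilon$ implies $f'_{j,l}<u$, we also have $w_k(f')\le Ev(U_l-\epsilon)$.

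Each set $\{v>y\}$ is a lower half-line, possibly empty or all of $\mathbb R$, and $H^{1/4}$ is Lipschitz with constant 8. Therefore

$$P\big(v(U_l-\epsilon)>y\big)^{1/4}\le P\big(v(U_l)>y\big)^{1/4}+8\epsilon .$$

Minkowski's inequality in $L_4([0,\sup v],dy)$ now gives

$$w_k(f')^{1/4}\le w_k(f)^{1/4}+8\epsilon(\sup v)^{1/4}\le w_k(f)^{1/4}\big(1+8\epsilon\,2^{(k-l)/4}\big).$$

Taking logarithms and exchanging $f$ and $f'$ proves (5.10).

For $l<k$, let $\hat F_l$ and $\hat G_l$ be the empirical distribution functions of $\xi_l^{(i)}$ and $\zeta_l^{(i)}$, $1\le i\le2^{k-l}$. Define $\hat f_{j,l}$ by substituting these into (5.7), and set $\hat W_k=w_k(\hat f)$. Replacing the two distribution functions one at a time gives

$$\max_{j\le l}|\hat f_{j,l}-f_{j,l}(\theta)|\le\sum_{j\le l}\|\hat F_j-F_j\|_\infty+\|\hat G_l-G_l\|_\infty .$$

By the Dvoretzky–Kiefer–Wolfowitz inequality and the triangle inequality, the sub-Gaussian Orlicz norm of the right side is at most a universal multiple of $2^{-(k-l)/2}$. By (5.10), the same norm of $\log(\hat W_k/W_k)$ is at most a universal multiple of $\sum_{m\ge1}2^{-m/4}$. This bounds all exponential moments. □

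### 5.3 Existence of a good support point

**Lemma 5.4** *For every $\theta$,*

$$\sum_{k\ge0}E_\theta\big[\hat W_k\,d(T_k,\theta)^r\big]\lesssim\sum_{l\ge0}W_lz_l^r, \tag{5.11}$$

$$\sum_{l\ge0}W_lx_l^r\lesssim\sum_{j\ge1}E_\theta\big[\hat W_{j-1}\Lambda_j^r\big]. \tag{5.12}$$

**Proof:** For $j\ge1$ and $m\ge0$, put $t_{j,m}=2^{(b+\eta+1/s)m}z_{j+m}$. On the event $\zeta_{j+m}\le z_{j+m}$, each of $2^m$ independent copies of $\Delta_j$ is at most $t_{j,m}$. This event has probability at least $1/2$, so $P_\theta(\Delta_j>t_{j,m})\le2^{-m}$.

Let $A_{j,m}$ be the event that $m$ is the least index with $\Delta_j\le t_{j,m}$. Such an index exists almost surely, and $P_\theta(A_{j,m})\le2^{1-m}$. Also $d(T_j,\theta)\to0$ almost surely, because $\sum_je_j^s<\infty$. Thus

$$d(T_k,\theta)\le\sum_{j>k}\Delta_j\le\sum_{l>k}\sum_{m=0}^{l-k-1}t_{l-m,m}1_{A_{l-m,m}} .$$

Since $\sum_{l>k}(l-k)2^{-\eta(l-k)/2}\lesssim1$, the double sum is at most a constant times the supremum of its terms multiplied by $2^{\eta(l-k)/2}$. Hence

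$$d(T_k,\theta)^r\lesssim\sum_{l>k}2^{\eta r(l-k)/2}\sum_{m=0}^{l-k-1}t_{l-m,m}^r1_{A_{l-m,m}} .$$

By Hölder's inequality and Lemma 5.3, $E_\theta[\hat W_k1_A]\lesssim W_kP_\theta(A)^{1-\eta r}$ for every event $A$. By the definition of $r$,

$$t_{l-m,m}^r\,2^{-m(1-\eta r)}=2^{(a-2\eta)rm}z_l^r.$$

Summing over $m$, and using $a>2\eta$ and (5.9), we obtain

$$E_\theta\big[\hat W_kd(T_k,\theta)^r\big]\lesssim W_k\sum_{l>k}2^{(a-3\eta/2)r(l-k)}z_l^r\le\sum_{l>k}2^{-\eta r(l-k)/2}W_lz_l^r .$$

Summation over $k$ proves (5.11).

For (5.12), let $1/u=1/r+\eta$ and $\phi_j=(E_\theta\Lambda_j^u)^{1/u}$. Because $\tau-1/u=b+4\eta$,

$$x_l^u\le2E_\theta\xi_l^u\le2\sum_{m=0}^l2^{-(b+4\eta)um}\phi_{l-m}^u\lesssim\max_{0\le m\le l}2^{-(b+3\eta)um}\phi_{l-m}^u .$$

With (5.9) this gives $W_lx_l^r\lesssim\sum_{m=0}^l2^{-\eta rm}W_{l-m}\phi_{l-m}^r$. As $\phi_0=0$, it follows that

$$\sum_{l\ge0}W_lx_l^r\lesssim\sum_{j\ge1}W_{j-1}\phi_j^r.$$

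Finally, by Hölder's inequality and Lemma 5.3,

$$\phi_j^r\le E_\theta\big[\hat W_{j-1}\Lambda_j^r\big]\Big(E_\theta\hat W_{j-1}^{-u/(r-u)}\Big)^{(r-u)/u}\lesssim W_{j-1}^{-1}E_\theta\big[\hat W_{j-1}\Lambda_j^r\big].\qquad\square$$

Call $\theta$ *bad* if there is a $j_0$ such that $f_{j_0,l}(\theta)\le1/8$ for every $l\ge j_0$.

**Lemma 5.5** *If $\theta$ is bad, then $\sum_lW_lz_l^r<\infty$ and*

$$\sum_{l\ge0}W_lz_l^r\lesssim K^{-r}\sum_{j\ge0}W_jx_j^r .$$

**Proof:** Use the array $f(\theta)$, and fix values $U_l\in(1/8,1/4]$. Every stage $l\ge j_0$ is blocked, so $V_l\le\Gamma^{j_0}\gamma^l$ for all $l$. By (5.2) and (5.6), $z_l\le C_12^{-al}e_0$. Since $\gamma<2^{ar}$, the series is finite.

Put $Y_l=V_lz_l^r$. If stage $l$ is not blocked, then $Y_{l+1}\ge2^{\eta r}Y_l$, by (5.5). Every run of unblocked stages is followed by a blocked stage. Summing a geometric series over each run gives

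$$\sum_lY_l\lesssim\sum_{l\text{ blocked}}Y_l .$$

Suppose that $l$ is blocked by $j$. Then all the stages $j,\ldots,l$ are blocked, so $V_l=\gamma^{l-j}V_j$. Moreover $f_{j,l}<U_l\le1/4$, so (5.8) gives

$$Y_l\le K^{-r}2^{-\eta r(l-j)}V_jx_j^r .$$

Summing over all pairs $j\le l$ yields $\sum_lV_lz_l^r\lesssim K^{-r}\sum_jV_jx_j^r$. Take the expectation over the $U_l$. □

**Proof of Proposition 5.1:** Suppose that every support point of $\pi$ is bad, and put

$$S=\int\sum_{l\ge0}W_lz_l^r\,d\pi.$$

By (5.5), $S\ge e_*^r>0$. By Lemma 5.5 and the finiteness of the support, $S<\infty$. Apply in turn Lemma 5.5, inequality (5.12), Lemma 5.2 with $g=\hat W_{j-1}$, and inequality (5.11):

$$\begin{aligned}
K^rS&\lesssim\sum_{j\ge1}\int E_\theta\big[\hat W_{j-1}\Lambda_j^r\big]\,d\pi(\theta)\\
&\lesssim\sum_{k\ge0}\int E_\theta\big[\hat W_kd(T_k,\theta)^r\big]\,d\pi(\theta)+\sum_{j\ge1}\delta_j\Gamma^{j-1}\\
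&\lesssim S+e_*^r\le2S .
\end{aligned}$$

This is impossible for a sufficiently large $K$ depending only on $s,q,a,b$. Fix such a $K$. Then some support point $\theta$ is not bad.

For this $\theta$ and every $j$, there is an $l\ge j$ with $f_{j,l}>1/8$. By (5.6) and the inequality $2^{a(l-j)}e_l\le e_j$,

$$P_\theta(\xi_j\le KC_1e_j)\ge\frac18-\frac1{16}=\frac1{16}.$$

Take $j=k+m$. On this event, each of $2^m$ independent copies of $\Lambda_k$ is at most $KC_12^{(\tau-a)m}e_k$. Hence

$$P_\theta\big(\Lambda_k>KC_12^{(\tau-a)m}e_k\big)\le2^{-m}\log16,\qquad k\ge1,\ m\ge0 .$$

Since $(\tau-a)q<1$, summation over $m$ gives (5.4). □

### 5.4 Proof of Theorem 2.1

For $\theta\in\Theta$, let $\mathcal F_\theta$ be the set of all priors for which (5.4) holds at $\theta$. We first show that $\mathcal F_\theta$ is weakly closed.

For $n\ge n_{k-1}$, the maps $\vartheta\mapsto L_n(\vartheta)$ and $\vartheta\mapsto d(\vartheta,T_{k-1})^qL_n(\vartheta)$ are continuous from $\Theta$ into $L_1(\mu^n)$. This follows from the bound

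$$\|L_n(\vartheta)-L_n(\vartheta')\|_1\le n\|p_\vartheta-p_{\vartheta'}\|_1$$

and the uniform continuity of $d$. By a partition of unity, each map is a uniform limit of finite sums $\sum_i\chi_i(\vartheta)v_i$, with $\chi_i$ real and continuous and $v_i\in L_1(\mu^n)$. Weak convergence of priors therefore implies $L_1$-convergence of the numerators and denominators in (5.3). The denominators are at least $\delta_k$, so $\Lambda_k$ converges in $P_\theta$-probability. Since $\Lambda_k\le1$, the expectation $E_\theta\Lambda_k^q$ is continuous in the prior, and $\mathcal F_\theta$ is closed.

Take $\theta_1,\ldots,\theta_m\in\Theta$. By Proposition 5.1, the lemma of Knaster et al. applies to the simplex of priors on these points. Hence $\bigcap_{i\le m}\mathcal F_{\theta_i}\ne\emptyset$. The set of all priors on $\Theta$ is weakly compact, so there is a prior

$$\Pi\in\bigcap_{\theta\in\Theta}\mathcal F_\theta .$$

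Suppose that $\int L_n\,d\Pi=0$ for some $n$. Then the same holds at every larger sample size, and $\Lambda_k=1$ for all large $k$. By (5.4), $E_\theta\Lambda_k^q\to0$, so this event has $P_\theta$-probability zero.

Finally, given $n$, choose $k\ge1$ with $n_{k-1}\le n\le n_k$. Then

$$\int d(\vartheta,\theta)^q\,d\Pi(\vartheta\mid X_1,\ldots,X_n)\le2^q\big(\Lambda_k^q+d(T_{k-1},\theta)^q\big).$$

By (5.4), (2.2) and $q<s$, the expectation of the right side is at most $2^q(C_0+1)e_{k-1}(\theta)^q$. Regularity gives $e_{k-1}(\theta)\le2^b\varepsilon_n(\theta)$, which proves (2.3). □

## References

S. Agapiou and I. Castillo. Heavy-tailed Bayesian nonparametric adaptation. *Ann. Statist.*, 52:1433–1459, 2024.

J. Arbel, G. Gayraud, and J. Rousseau. Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Statist.*, 40:549–570, 2013.

Y. Baraud and L. Birgé. Robust Bayes-like estimation: rho-Bayes estimation. *Ann. Statist.*, 48:3699–3720, 2020.

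L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 42:273–325, 2006.

L. Birgé and P. Massart. Gaussian model selection. *J. Eur. Math. Soc.*, 3:203–268, 2001.

I. Castillo and V. Ročková. Uncertainty quantification for Bayesian CART. *Ann. Statist.*, 49:3482–3509, 2021.

J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pages 23–27. CNRS, Paris, 1949.

H. Duanmu, D. M. Roy, and A. Smith. Existence of matching priors on compact spaces. arXiv:2011.03655, 2020.

C. Gao and H. H. Zhou. Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.*, 44:318–345, 2016.

S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Ann. Statist.*, 28:500–531, 2000.

S. Ghosal, J. Lember, and A. W. van der Vaart. Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.*, 2:63–89, 2008.

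E. Giné and R. Nickl. Uniform limit theorems for wavelet density estimators. *Ann. Probab.*, 37:1605–1646, 2009.

Q. Han. Oracle posterior contraction rates under hierarchical priors. arXiv:1704.07513, 2017.

M. Hoffmann, J. Rousseau, and J. Schmidt-Hieber. On adaptive posterior concentration rates. *Ann. Statist.*, 43:2259–2295, 2015.

B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, 14:132–137, 1929.

A. N. Kolmogorov and V. M. Tihomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. (2)*, 17:277–364, 1961.

B. Laurent. Adaptive estimation of a quadratic functional of a density by model selection. *ESAIM Probab. Stat.*, 9:1–18, 2005.

J. Lember and A. W. van der Vaart. On universal Bayesian adaptation. *Statist. Decisions*, 25:127–152, 2007.

O. V. Lepskiĭ. A problem of adaptive estimation in Gaussian white noise. *Teor. Veroyatnost. i Primenen.*, 35:459–470, 1990.

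A. Maleki, S. Sen, S. Balakrishnan, et al. High-dimensional statistics: reflections on progress and open problems. arXiv:2605.05076, 2026.

P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

U. K. Müller and A. Norets. Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.*, 111:1233–1241, 2016.

Z. Naulet. Adaptive Bayesian density estimation in sup-norm. *Bernoulli*, 28:1284–1308, 2022.

Y. Peres and W. Schlag. Two Erdős problems on lacunary sequences: chromatic number and Diophantine approximation. *Bull. Lond. Math. Soc.*, 42:295–300, 2010.

Y. Ritov, P. J. Bickel, A. C. Gamst, and B. J. K. Kleijn. The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.*, 29:619–639, 2014.

S. van der Pas and P. Grünwald. Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statist. Sinica*, 28:229–253, 2018.

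Y. Yang. Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika*, 92:937–950, 2005.
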